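# On the Capacity of the Strongly Asynchronous Massive Access Channel with Block-Dependent Codebooks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the strongly asynchronous massive access channel, each of $e^{n\nu}$ users sends one of $e^{nR}$ messages in a random one of $e^{n\alpha}$ blocks of length $n$. The receiver must recover the block and the message of every user. We treat discrete memoryless channels whose idle output has full support, and we let codebooks depend on the block index. For $0<\nu<\alpha/2$ we determine the capacity region in single-letter form, with a strong converse. It is $\nu\le\max_P\min\{E_r(R,P),E_s(R+\alpha,P)\}$, where $E_r$ is the random coding exponent and $E_s$ is a synchronization exponent. The random coding exponent is therefore a converse bound for all codes, even below the critical rate. The result extends to unequal channels, unequal bounded rates and unslotted arrivals. For identical slotted users with $R\ge\nu$, codebooks that do not depend on the block suffice. For $\alpha/2\le\nu<\alpha$, where users collide, we give an inner bound for every collision channel that is symmetric in its inputs. It is tight for modulo-additive channels if the idle output is uniform or if $\alpha$ is below an explicit threshold.

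## I. Introduction

A base station in a sensor network may serve a very large number of devices, each silent almost all the time. When a device reports, the base station has to learn who transmitted, when, and what was said. If no report may be lost, performance is set by the few devices that meet unusually bad noise.

This paper asks how many such devices a channel can support. Each user transmits exactly once, and an error in the time or message of any user is a failure. The goal is the exact trade-off among the rate $R$, the asynchronism exponent $\alpha$ and the population exponent $\nu$.

### A. Past Work

For a single transmission, the synchronization threshold was found in [4], and the trade-off between rate and asynchronism in [5], [6]. Error exponents for deciding whether one block holds a codeword were studied in [7], [8]. Synchronous channels with a growing number of users were treated in [9].

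Shahi, Tuninetti and Devroye considered exponentially many transmissions under a global error criterion. In [1] all transmissions come from one bursty user, who has a separate codebook for every block. In [2], [3] they come from different users, and in [3] each user has one fixed codebook. The multi-user problem is described in [1] as the harder one, because users may collide and must be identified. Inner and outer bounds are given in [3], with $\nu<\alpha/2$ required in the inner bound for identical users. To our knowledge, no matching bounds were known for $\nu>0$. We study the multi-user model with the block-dependent encoders of [1]. Our converses also apply to the fixed codebooks of [3].

Several of our tools come from earlier work. Splitting a wrong assignment into cycles and applying the Bhattacharyya bound is used in [3], in bee identification [10], [11], and in planted matching [12]. Restricting attention to an atypical channel is the idea behind the sphere-packing bound [14]. Gallager's function is known to give a converse for all codes in a different problem, the complexity of sequential decoding [13]. The main new step here is a converse that counts the assignments of just those users who meet a given atypical channel.

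### B. Contributions

Throughout, the alphabets are finite and the idle output has full support. Codebooks may depend on the block unless stated otherwise.

1. For $0<\nu<\alpha/2$ we find the capacity region and prove a strong converse. The converse holds for all $\nu<\alpha$, however the channel responds to collisions.
2. In the same regime we solve the problem for arbitrary unequal channels and bounded rates. Each user has a single-letter cost. Communication succeeds if the total cost is exponentially small and fails if it is exponentially large.
3. These results also hold without slots. For identical slotted users with $R\ge\nu$ they hold with fixed codebooks, which settles that part of the problem in [3].

We then allow collisions among identical slotted users.

4. We give an inner bound for all $\nu<\alpha$ and every collision channel that is symmetric in its inputs.
5. For modulo-additive channels we find the capacity region for all $0<\nu<\alpha$, provided that the idle output is uniform or $\alpha$ is at most an explicit constant.

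### C. Paper organization

Section II treats arbitrary users in the regime without collisions. Section III treats collisions, and Section IV concludes. Supporting proofs are in the Appendix.

### D. Notation

Logarithms are natural, $[K]=\{1,\dots,K\}$ and $[a]^+=\max\{a,0\}$. We write $\mathrm{poly}(n)$ for a factor bounded by a polynomial in $n$, uniformly over users and blocks. "With high probability" means with probability tending to one.

As in [14], $T(P)$ is a type class, $T_V(x)$ is a $V$-shell and $[PV]$ is an output marginal. The quantities $I(P,V)$, $H(V|P)$ and $D(V\|Q|P)$ have their usual meaning. There are polynomially many types. If $x\in T(P)$ and $y\in T_V(x)$, then

$$Q^n(y|x)=e^{-n[D(V\|Q|P)+H(V|P)]},\qquad \frac{e^{nH(V|P)}}{\mathrm{poly}(n)}\le|T_V(x)|\le e^{nH(V|P)}. \tag{1}$$

## II. System model for arbitrary users and main results

Fix finite alphabets $\mathcal X,\mathcal Y$ and an idle output distribution with $Q_\star(y)>0$ for all $y$. There are $A=\lceil e^{n\alpha}\rceil$ blocks of length $n$ and $K$ users. User $i$ has a channel $Q_i(y|x)$. A code consists of:

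- A message set $[M_i]$ for each user, of rate $R_i=\frac1n\log M_i$.
- A codeword $x_i(t,m)\in\mathcal X^n$ for each user $i$, block $t$ and message $m$. User $i$ draws $(t_i,m_i)$ uniformly from $[A]\times[M_i]$, independently of the others, and sends $x_i(t_i,m_i)$ in block $t_i$. We call $c=((t_i,m_i))_{i\in[K]}$ the *configuration*.
- A decoder $\hat c(\mathbf y)$, where $\mathbf y=(y_1,\dots,y_A)$ lists the block outputs. The error probability is $P_e=\mathbb P[\hat c\ne c]$.

Given $c$, the block outputs are independent, and $p(\mathbf y|c)$ denotes their joint law. An idle block has law $Q_\star^n$. A block in which user $i$ alone sends $x$ has law $Q_i^n(\cdot|x)$. A block with several users has an arbitrary law determined by those users and their codewords.

The parameters $K,M_i,Q_i$ may vary with $n$, and the rates are uniformly bounded. The codebooks are *fixed* if $x_i(t,m)$ does not depend on $t$.

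Define $h(P,V)=\min\{I(P,V),\,D(V\|Q_\star|P)-\alpha\}$ and

$$E(R,\alpha,P,Q)=\min_V\big\{D(V\|Q|P)+[h(P,V)-R]^+\big\}. \tag{2}$$

Let $E^*(R,\alpha,Q)=\max_PE(R,\alpha,P,Q)$. Note that (2) equals $\min\{E_r(R,P),E_s(R+\alpha,P)\}$, where

$$\begin{aligned}
E_r(R,P)&=\min_V\big\{D(V\|Q|P)+[I(P,V)-R]^+\big\},\\
E_s(r,P)&=\min_V\big\{D(V\|Q|P)+[D(V\|Q_\star|P)-r]^+\big\}.
\end{aligned}$$

Here $E_r$ is the random coding exponent for constant composition codes.

**Theorem 1.** *Let $\Sigma_n=\sum_{i=1}^K e^{-nE^*(R_i,\alpha,Q_i)}$.*

*(a) If $\limsup\frac1n\log K<\alpha/2$ and $\limsup\frac1n\log\Sigma_n<0$, there are codes with $P_e\to0$.*

*(b) If $\limsup\frac1n\log K<\alpha$ and $\liminf\frac1n\log\Sigma_n>0$, every sequence of codes has $P_e\to1$.*

For *identical users* we take $Q_i=Q$, $M_i=M=\lceil e^{nR}\rceil$ and $K=\lceil e^{n\nu}\rceil$. A triple $(R,\alpha,\nu)$ is achievable if some sequence of codes has $P_e\to0$. The capacity region is the closure of the set of achievable triples. Since $E^*$ is 1-Lipschitz in $R$ and in $\alpha$, Theorem 1 gives the following.

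**Corollary 1.** *For identical users and $0<\nu<\alpha/2$, the triple $(R,\alpha,\nu)$ is in the capacity region if and only if*

$$\nu\le\max_P\min\{E_r(R,P),\,E_s(R+\alpha,P)\}. \tag{3}$$

The proof of Theorem 1 uses an approximation lemma, proved in Appendix A.

**Lemma 1.** *The function (2) is uniformly continuous in $P$, uniformly in $(R,Q)$. There is a sequence $\epsilon_n\to0$, independent of $(R,Q)$, such that:*

*(i) some $n$-type $P$ has $E(R,\alpha,P,Q)\ge E^*(R,\alpha,Q)-\epsilon_n$;*

*(ii) for every $n$-type $P$, some conditional type $V$ has $D(V\|Q|P)+[h(P,V)-R]^+\le E^*(R,\alpha,Q)+\epsilon_n$.*

*Proof of Theorem 1.*

**Achievability.** *Codebook generation.* Give user $i$ a type $P_i$ from Lemma 1(i), and put $E_i=E(R_i,\alpha,P_i,Q_i)$. Draw all codewords $x_i(t,m)$ independently and uniformly from $T(P_i)$.

*Decoder.* A pair $(x,y)$ with $x\in T(P_i)$ and $y\in T_V(x)$ is *plausible* for user $i$ if $D(V\|Q_i|P_i)<E_i$. By (2), such a $V$ satisfies

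$$D(V\|Q_i|P_i)+h(P_i,V)-R_i\ge E_i. \tag{4}$$

A configuration is *feasible* if its users occupy distinct blocks and each codeword forms a plausible pair with the output of its block. The decoder returns a feasible configuration of largest likelihood. This is a maximum-weight matching of users to blocks.

*Error analysis.* Define vectors indexed by $y\in\mathcal Y^n$:

$$\phi_{i,x}(y)=\sqrt{Q_i^n(y|x)}\;\mathbf 1\{(x,y)\text{ is plausible for }i\},\qquad \phi_\star(y)=\sqrt{Q_\star^n(y)}.$$

Let $\psi_i=\mathbb E\,\phi_{i,X}$, with $X$ uniform on $T(P_i)$. Appendix B deduces from (4) that

$$M_i\|\psi_i\|^2\le\beta_i,\qquad AM_i\langle\psi_i,\phi_\star\rangle^2\le\beta_i,\qquad \beta_i=\mathrm{poly}(n)\,e^{-nE_i}. \tag{5}$$

By (1), we may take the polynomial large enough that the true pair of user $i$ is implausible with probability at most $\beta_i$. Put $\beta=\sum_i\beta_i$. The hypothesis gives $\beta\to0$. The true configuration is infeasible with probability at most $K^2/A+\beta$.

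Fix a true configuration $c$ with distinct blocks. Suppose that it is feasible and that the decoder returns $c'\ne c$. Among the users with $(t_i',m_i')\ne(t_i,m_i)$, draw an arrow $i\to j$ when $t_i'=t_j$, allowing $i=j$.

Each such user has at most one incoming and one outgoing arrow, so these users split into cycles and paths. The first user of a path leaves a block that is idle under $c'$. The last enters a block that is idle under $c$. Different components involve different blocks, so $p(\mathbf y|c')/p(\mathbf y|c)$ is a product over components. At least one component has ratio at least one.

Now fix distinct users $i_1,\dots,i_k$, their new messages and, for a path, the final block. Consider the event that all old and new pairs of this component are plausible and its ratio is at least one. Its probability is at most the expectation of the square root of the ratio times the plausibility indicator. The codewords involved are independent, so this expectation is

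$$\prod_{l=1}^k\langle\psi_{i_l},\psi_{i_{l+1}}\rangle\quad\text{for a cycle, where }i_{k+1}=i_1,$$

$$\langle\phi_\star,\psi_{i_1}\rangle\,\langle\psi_{i_k},\phi_\star\rangle\prod_{l=1}^{k-1}\langle\psi_{i_l},\psi_{i_{l+1}}\rangle\quad\text{for a path.}$$

There are at most $\prod_lM_{i_l}$ choices of new messages and at most $A$ final blocks. By Cauchy–Schwarz and (5), the sum over these choices is at most $\prod_l\beta_{i_l}$ in both cases. Summing over the users gives

$$\mathbb E\,P_e\le \frac{K^2}{A}+\beta+2\sum_{k\ge1}\beta^k\to0. \tag{6}$$

**Converse.** We select the users whose blocks behave like one atypical channel $V$. If together they can produce few outputs, they cannot be told apart. If they can produce many, the idle blocks imitate them.

Choose $\delta>0$ such that $\Sigma_n\ge e^{5n\delta}$ and $K\le Ae^{-4n\delta}$ for large $n$. Fix any code.

*Step 1: a homogeneous group.* Let $P_i$ be a most frequent type among the $AM_i$ codewords of user $i$. Take $V_i$ from Lemma 1(ii), and put $D_i=D(V_i\|Q_i|P_i)$. Group the users by $(P_i,V_i,\lfloor nR_i\rfloor)$. There are polynomially many groups, so one group $\mathcal K$ contributes at least $\Sigma_n/\mathrm{poly}(n)$ to $\Sigma_n$.

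Write $(P,V,nR)$ for its common value, and abbreviate $h=h(P,V)$ and $H=H(V|P)$. Define $g$ by $e^{ng}=\sum_{i\in\mathcal K}e^{-nD_i}$. Lemma 1(ii) gives $g-[h-R]^+\ge4\delta$ for large $n$, that is,

$$g\ge4\delta,\qquad g+R-h\ge4\delta. \tag{7}$$

*Step 2: marked users.* Generate the channel as follows. For each user, draw $\tilde Y_i\sim Q_i^n(\cdot|x_i(t_i,m_i))$ independently, and use it as the output if that user is alone. For each block, draw an independent $Y_t^\star\sim Q_\star^n$, and use it if the block is idle.

Call $i\in\mathcal K$ a *candidate* if its transmitted codeword $x$ lies in $T(P)$ and $\tilde Y_i\in T_V(x)$. Call it *marked* if it is also alone in its block. Let $\mathsf S$ be the set of marked users.

Users are candidates independently. By (1), the expected number $\lambda$ of candidates lies between $e^{ng}/\mathrm{poly}(n)$ and $e^{ng}$. The expected number of candidates that are not alone is at most $\lambda K/A$. By the Chebyshev and Markov inequalities, with high probability

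$$e^{n(g-\delta)}\le|\mathsf S|\le2e^{ng}. \tag{8}$$

For $S\subseteq\mathcal K$, define

$$\Omega_S=\big\{(t,y):\ x_i(t,m)\in T(P)\text{ and }y\in T_V(x_i(t,m))\text{ for some }i\in S,\ m\in[M_i]\big\}.$$

Call $S$ *thin* if $|\Omega_S|\le\Gamma:=Ae^{n(g+R+H-3\delta)}$, and *thick* otherwise.

*Step 3: thin sets.* Fix $S$ with $|S|=L$, and condition on the blocks and messages of the users outside $S$. On the event $\mathsf S=S$, the set $\mathcal Z=\{(t_i,y_{t_i}):i\in S\}$ is an $L$-element subset of $\Omega_S$ with distinct blocks. By (1), these blocks contribute the factor $\prod_{i\in S}e^{-n(D_i+H)}$ to the likelihood. The law of the other blocks depends only on the users outside $S$.

Each $\mathbf y$ is decoded correctly for at most one choice of $((t_i,m_i))_{i\in S}$. Summing over $\mathcal Z$ and over the outputs of the other blocks therefore gives

$$\mathbb P[\hat c=c,\ \mathsf S=S]\le\binom{|\Omega_S|}{L}\prod_{i\in S}\frac{e^{-n(D_i+H)}}{AM_i}.$$

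The sum over all thin $S$ of size $L$ is at most

$$\frac{\Gamma^L}{L!}\cdot\frac1{L!}\left(\frac{e^{n(g-H-R)}}{A}\right)^L=\frac{e^{nL(2g-3\delta)}}{(L!)^2}.$$

For $L\ge e^{n(g-\delta)}$ this is at most $(e^{2-n\delta})^L$, because $L!\ge(L/e)^L$. Summing over $L$ and using (8), we get $\mathbb P[\hat c=c,\ \mathsf S\text{ thin}]\to0$.

*Step 4: thick sets.* Condition on $c$ and the $\tilde Y_i$, which determine $\mathsf S$. Suppose that $\mathsf S$ is thick and satisfies (8).

Every output in $\Omega_{\mathsf S}$ has type $[PV]$, so $|\Omega_{\mathsf S}|\le Ae^{n(H+I(P,V))}$. Thickness and (7) then give $I(P,V)>g+R-3\delta>h$. Hence $h=D(V\|Q_\star|P)-\alpha$. Every output of type $[PV]$ thus has $Q_\star^n$-probability $q=e^{-n(h+\alpha+H)}$, and (7) gives $\Gamma q\ge e^{n\delta}$.

A single block holds at most

$$|\mathsf S|\,e^{nR+1}e^{nH}\le2e^{1+3n\delta}\,\Gamma/A$$

points of $\Omega_{\mathsf S}$. At most $K\le Ae^{-4n\delta}$ blocks are occupied, so for large $n$ the idle blocks hold at least $\Gamma/2$ points. The number of idle blocks with $(t,Y_t^\star)\in\Omega_{\mathsf S}$ is therefore a sum of independent indicators with mean at least $e^{n\delta}/2$. By Chebyshev's inequality, it is at least $e^{n\delta}/4$ with probability at least $1-8e^{-n\delta}$.

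For each such block $t$, there are a marked user $i$ and a message $m$ with $x_i(t,m)\in T(P)$ and $y_t\in T_V(x_i(t,m))$. Move user $i$ to $(t,m)$. The likelihood does not change, because the old and new pairs have the same joint type. Different blocks give different configurations.

Thus at least $e^{n\delta}/4$ configurations have the same posterior probability as the true one. Any decoder is correct on this event with probability at most $4e^{-n\delta}$. Hence $\mathbb P[\hat c=c,\ \mathsf S\text{ thick}]\to0$, and $P_e\to1$. ∎

**Remark 1.** Step 3 explains why $E_r$ appears at every rate. For identical users, about $L=e^{n(\nu-D)}$ of them meet the channel $V$, where $D=D(V\|Q|P)$. If their blocks were known, there would be $M^L$ possibilities, which gives the sphere-packing condition $R\le I(P,V)$. Their unknown order multiplies this count by $L!$, which adds $\nu-D$ to the rate. The condition that $R+\nu-D\le I(P,V)$ whenever $D<\nu$ is exactly $\nu\le E_r(R,P)$. In particular, expurgation cannot help.

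**Remark 2.** The exponent (2) is positive exactly when $R<I(P,Q)$ and $R+\alpha<D(Q\|Q_\star|P)$. Letting $\nu\downarrow0$ in (3) recovers the single-transmission trade-off of [5], [6].

We next examine two assumptions of the model. In the *unslotted* model, user $i$ occupies channel uses $t_i,\dots,t_i+n-1$, with $t_i$ uniform on $[A]$, and the channel is memoryless across uses. The codeword may depend on $t_i$, which must be recovered exactly. For fixed codebooks, define

$$F(P)=\min\Big\{\tfrac12I(X;X')-\mathbb E\log\sum_y\sqrt{Q(y|X)Q(y|X')}\Big\},$$

where the minimum is over pairs $(X,X')$ with both marginals equal to $P$.

**Theorem 2.** *(a) Theorem 1 holds in the unslotted model.*

*(b) Consider identical slotted users with $\nu<\alpha/2$ and $\nu<E(R,\alpha,P,Q)$. If $\nu\le R$ or $\nu<F(P)$, then $(R,\alpha,\nu)$ is achievable with fixed codebooks. In particular, (3) is the capacity region for fixed codebooks wherever $0<\nu<\alpha/2$ and $R\ge\nu$.*

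The proof is in Appendix C. The condition $R\ge\nu$ says that a message is at least as long as a user's address.

**Example 1.** Let $Q$ be the binary symmetric channel with crossover probability $0.11$, and let $Q_\star=Q(\cdot|0)$, as in [1]. Take $(R,\alpha,\nu)=(0.3,0.05,0.02)$. Let $V$ be the binary symmetric channel with crossover probability $0.135$. For every $P$, it has $I(P,V)<0.3$ and $D(V\|Q|P)<0.004$. Hence $E^*<\nu$, and $P_e\to1$ for all codes.

This triple lies in the inner bound stated in Theorem 2 of the arXiv version of [3]. That bound requires

$$\nu<\alpha/2,\quad \nu<D(Q_\lambda\|Q|P),\quad \alpha+R+\nu<D(Q_\lambda\|Q_\star|P),\quad R+\nu<I(P,Q),$$

where $Q_\lambda\propto Q^\lambda Q_\star^{1-\lambda}$. For uniform $P$ and $Q_\lambda(0|1)=1/4$, the last three right-hand sides are about $0.038$, $0.561$ and $0.347$. That bound therefore needs correction. Its proof treats the $K$ bursts as one random codeword of length $nK$, although each message affects only $n$ symbols.

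## III. System model for colliding users and main results

We now take identical slotted users, $\nu<\alpha$ and block-dependent codebooks. A block with $k$ users passes through a memoryless channel $W_k(y|x_1,\dots,x_k)$ that is symmetric in its inputs. Here $W_0=Q_\star$ and $W_1=Q$. Put

$$\gamma_k=\alpha-k(\alpha-\nu),\qquad \kappa=\max\{k:\gamma_k\ge0\}.$$

For $k\le\kappa$, the expected number of blocks with $k$ users is of order $e^{n\gamma_k}$.

Let $V$ be a distribution of $(X_1,\dots,X_k,Y)$ in which each $X_l$ has marginal $P$. For $0\le j\le k$, let $V^{(j)}$ be the marginal of $(X_1,\dots,X_j,Y)$. Define

$$\begin{aligned}
g_k(V)&=\gamma_k-D(V\|P^k\times W_k),\\
J_j(V)&=(k-j)H(P)-H_V(X_{j+1},\dots,X_k\mid X_1,\dots,X_j,Y).
\end{aligned}$$

**Theorem 3.** *Let $\nu<\alpha$. The triple $(R,\alpha,\nu)$ is achievable if some $P$ has the following property. For all $0\le j<k\le\kappa$ and all $V$ as above with $g_k(V)\ge0$, writing $b=k-j$,*

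$$bR+b\,g_k(V)<J_j(V), \tag{9}$$

$$bR+\max\{b-1,1\}\,g_k(V)+g_j(V^{(j)})<J_j(V). \tag{10}$$

For $\kappa=1$ these conditions are equivalent to $\nu<E(R,\alpha,P,Q)$.

*Proof.* The left sides are upper semicontinuous in $(P,V)$, and the right sides are continuous. By compactness, there is $\delta>0$ such that (9) and (10) hold with margin $\delta$ for all input distributions near $P$ and all $V$ with $g_k(V)\ge-\delta$. Replace $P$ by a nearby $n$-type, and put $\epsilon=\delta/(4\kappa)$.

*Codebook generation.* Draw all codewords independently and uniformly from $T(P)$.

*Decoder.* Under a given configuration, the *weight* of a block with $k$ users is $g_k(V)$, where $V$ is the joint type of their codewords and the output. A configuration is *feasible* if no block has more than $\kappa$ users and, for every real $s$, at most $e^{n(s+\epsilon)}$ blocks have weight at most $s$. The decoder returns a feasible configuration of largest likelihood.

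*Error analysis.* The true configuration is feasible with high probability. Indeed, some block has more than $\kappa$ users with probability at most $A(K/A)^{\kappa+1}\to0$. The expected number of blocks with $k$ users and type $V$ is at most $\mathrm{poly}(n)e^{ng_k(V)}$. By Markov's inequality, with high probability all these numbers are at most $e^{n(g_k(V)+\epsilon/2)}$. Summing over types gives feasibility.

The union and Bhattacharyya bounds now give

$$\mathbb E\,P_e\le o(1)+(AM)^{-K}\sum_{c\ne c'}\mathbb E\sum_{\mathbf y}\mathbf 1\{c,c'\text{ feasible}\}\sqrt{p(\mathbf y|c)\,p(\mathbf y|c')}. \tag{11}$$

A user whose entry differs between $c$ and $c'$ *leaves* its block under $c$ and *enters* its block under $c'$, even if the two blocks coincide. The other users *stay*. A block is *touched* if some user leaves or enters it.

The *profile* of a touched block is $(j,a,b,V,V')$. Here $j$ users stay, $a$ leave and $b$ enter. The types $V,V'$ are the joint types under $c$ and $c'$, with the staying users listed first. When $L$ blocks are touched, put $\mu=\frac1n\log L$ and

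$$\begin{aligned}
\Phi&=g_{j+a}(V)+(a-1)\mu+aR-J_j(V),\\
\Phi'&=g_{j+b}(V')+(b-1)\mu+bR-J_j(V').
\end{aligned}$$

Appendix D shows that the terms of (11) with $L$ touched blocks sum to at most

$$\sum\ \prod_{l=1}^L\mathrm{poly}(n)\,e^{n(\Phi_l+\Phi_l')/2}. \tag{12}$$

The sum is over sequences of $L$ profiles that can arise from two feasible configurations. There are at most $\mathrm{poly}(n)^L$ of them.

Call a touched block *regular* if both of its weights exceed $\mu-2\epsilon$. For a regular block with $a\ge1$, (9) gives

$$\Phi\le aR+a\,g_{j+a}(V)-J_j(V)+2\kappa\epsilon\le-\delta/2.$$

Likewise $\Phi'\le-\delta/2$ if $b\ge1$. If $a=0$, then $b\ge1$, $V=V'^{(j)}$ and $J_j(V)=0$, so

$$\Phi+\Phi'=g_j(V'^{(j)})+g_{j+b}(V')+(b-2)\mu+bR-J_j(V').$$

Since $(b-2)\mu\le[b-2]^+(g_{j+b}(V')+2\epsilon)$, (10) bounds this by $-\delta/2$. The case $b=0$ is symmetric. Every regular block therefore has $\Phi+\Phi'\le-\delta/2$.

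By feasibility, at most $2Le^{-n\epsilon}$ touched blocks are not regular. For these, $\Phi$ and $\Phi'$ are bounded above by a constant, since $g_k\le\alpha$, $0\le\mu\le\alpha+1$ and $J_j\ge0$. Hence (12) is at most $(\mathrm{poly}(n)e^{-n\delta/8})^L$ for large $n$, uniformly in $L$. The sum over $L\ge1$ tends to zero. ∎

We now show that this bound is tight for two families of channels. Let $\mathcal X=\mathcal Y=\mathcal G$ be a finite abelian group with uniform distribution $U$. The channel is *modulo-additive* if, for some noise distribution $N$,

$$W_k(y|x_1,\dots,x_k)=N(y-x_1-\dots-x_k),\qquad k\ge1.$$

With $V$ ranging over distributions on $\mathcal G$, define

$$\Lambda(\theta,r)=\min_V\Big\{D(V\|N)+\tfrac1\theta\,[D(V\|U)-r]^+\Big\}.$$

**Theorem 4.** *Consider a modulo-additive channel in either of the following cases.*

*(a) $\alpha\le\alpha_0:=-2\log\sum_y\sqrt{U(y)Q_\star(y)}$. Put $\theta_k=k$ and $r_k=kR$.*

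*(b) $Q_\star=U$. Put $\theta_k=\max\{k-1,1\}$ and $r_k=kR+\alpha$.*

*Let $0<\nu<\alpha$ and*

$$\nu^*=\min_{k\ge1}\frac{(k-1)\alpha+\Lambda(\theta_k,r_k)}{k}.$$

*If $\nu<\nu^*$, then $(R,\alpha,\nu)$ is achievable. If $\nu>\nu^*$, every sequence of codes has $P_e\to1$.*

*Proof.* **Achievability.** The hypothesis says that $\gamma_k<\Lambda(\theta_k,r_k)$ for all $k\ge1$. We verify Theorem 3 with $P=U$. Fix $j<k$ and $V$ with $g_k(V)\ge0$, and let $b=k-j$. Let $V_Z$ and $V_{Z'}$ be the laws under $V$ of

$$Z=Y-\sum_{l\le k}X_l,\qquad Z'=Y-\sum_{l\le j}X_l.$$

Put $\eta=D(V_{Z'}\|U)$.

Consider the law under which the inputs are independent and uniform, and $Z\sim V_Z$ is independent of them. The divergence of $V$ from this law is $\Delta=k\log|\mathcal G|+H(V_Z)-H(V)$. Under this law $(X_1,\dots,X_j,Y)$ is uniform, so data processing gives $\Delta\ge D(V^{(j)}\|U^{j+1})\ge\eta$. Expanding the definitions,

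$$J_j(V)=D(V_Z\|U)+\Delta-D(V^{(j)}\|U^{j+1})\ge D(V_Z\|U),$$

$$g_k(V)=\gamma_k-D(V_Z\|N)-\Delta\le\bar g-\eta,\qquad \bar g:=\gamma_b-D(V_Z\|N).$$

In particular $\bar g\ge0$. The inequality $\gamma_b<\Lambda(\theta_b,r_b)$ therefore yields

$$\theta_b\,\bar g+r_b<D(V_Z\|U)\le J_j(V). \tag{13}$$

In case (b), (13) implies (9) and (10), because $g_k(V)\le\min\{\bar g,\alpha\}$ and $g_j(V^{(j)})\le\alpha$.

In case (a), (13) implies (9) directly. It also implies (10) once we show that $g_j(V^{(j)})\le\eta$. For $j=0$, this follows from

$$\alpha\le\alpha_0=\min_{\tilde V}\{D(\tilde V\|Q_\star)+D(\tilde V\|U)\}\le D(V_{Z'}\|Q_\star)+\eta.$$

For $j\ge1$, data processing gives $g_j(V^{(j)})\le\nu-D(V_{Z'}\|N)$, and $\nu<\Lambda(1,R)\le D(V_{Z'}\|N)+\eta$.

**Converse.** Suppose that $\gamma_k>\Lambda(\theta_k,r_k)$ for some $k$. If $k=1$, restrict the minimum in (2) to additive channels. This gives $E^*\le\Lambda(\theta_1,r_1)<\nu$, and Theorem 1(b) applies.

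Let $k\ge2$. For some $\delta>0$ and all large $n$, there is an $n$-type $V$ on $\mathcal G$ such that, with $D=D(V\|N)$, $I=D(V\|U)$ and $g=\gamma_k-D$,

$$g\ge3\delta,\qquad I-r_k\le\theta_k(g-3\delta). \tag{14}$$

Mark each block that has exactly $k$ users and noise of type $V$.

A given block has exactly $k$ users with probability $\pi=\binom KkA^{-k}(1-1/A)^{K-k}$. Two given blocks both do with probability at most $\binom Kk^2A^{-2k}=(1+o(1))\pi^2$. By Chebyshev's inequality, the number of such blocks is of order $e^{n\gamma_k}$ with high probability. Each is marked independently with probability at least $e^{-nD}/\mathrm{poly}(n)$. So with high probability at least $e^{n(g-\delta)}$ blocks are marked.

We bound the probability of correct decoding with exactly $L$ marked blocks. Fix the set $S$ of the $kL$ users in these blocks, and condition on the choices of the other users. Each marked block has likelihood $e^{n(I-D)}|\mathcal G|^{-n}$.

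In case (b), $p(\mathbf y|c)$ is therefore $e^{nL(I-D)}$ times the probability of $\mathbf y$ when $S$ is silent. Each $\mathbf y$ is decoded correctly for at most one choice of blocks and messages for $S$. Summing over $\mathbf y$ and $S$ bounds the probability by

$$\binom K{kL}(AM)^{-kL}e^{nL(I-D)}. \tag{15}$$

In case (a), we also fix the set of marked blocks and compare with the law that is uniform on them and unchanged elsewhere. This multiplies (15) by $\binom AL$.

Put $\mu=\frac1n\log L$ and use $\binom uv\le(eu/v)^v$. In both cases the bound is at most

$$\Big(C_k\exp\{n[g-(\theta_k+1)\mu+I-r_k]\}\Big)^L$$

for a constant $C_k$. For $\mu\ge g-\delta$, (14) bounds the bracket by $(1-2\theta_k)\delta\le-\delta$. Summing over $L$ shows that $P_e\to1$. ∎

**Example 2.** Take the channel of Example 1, and let colliding inputs add modulo 2. Then $\alpha_0\approx0.207$, so Theorem 4(a) gives the region for all $0<\nu<\alpha\le\alpha_0$. Since $F(U)\approx0.181>\alpha_0/2$, fixed codebooks attain all of its part with $\nu<\alpha/2$.

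The largest rate can be discontinuous in $\nu$. For $\alpha=0.04$, it is about $0.226$ nats just below $\nu=0.02$. Just above that value it is about $0.173$ nats, half the Shannon capacity.

## IV. Conclusion

With block-dependent codebooks and $0<\nu<\alpha/2$, the capacity region of the strongly asynchronous massive access channel is given by (3). The need to identify the users is what makes a single-letter converse possible at all rates. The same counting idea gives the region with collisions for the two modulo-additive families of Theorem 4.

Two questions remain open. For fixed codebooks, we have not determined the region outside the range of Theorem 2(b). For general collision channels, we have no converse matching Theorem 3.

## Appendix

### A. Proof of Lemma 1

Since $Q_\star>0$, the function $h$ is uniformly continuous in the joint distribution $P\times V$. It does not involve $Q$ or $R$.

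Given $P$ and $P'$, let $V'$ attain (2) for $P'$. Define $V$ by

$$P(x)V(y|x)=\min\{P(x),P'(x)\}V'(y|x)+[P(x)-P'(x)]^+Q(y|x).$$

Convexity gives $D(V\|Q|P)\le D(V'\|Q|P')$. Also $\|P\times V-P'\times V'\|_1\le\|P-P'\|_1$. The same holds with $P$ and $P'$ exchanged. This proves the continuity claim, and (i) follows by rounding a maximizing $P$.

For (ii), let $V^*$ attain (2). For each $x$, let $y_x$ maximize $Q(\cdot|x)$. Round $nP(x)V^*(y|x)$ down for $y\ne y_x$, and give the remainder to $y_x$. This moves mass at most $|\mathcal X||\mathcal Y|/n$ and does not increase $-\sum P(x)V(y|x)\log Q(y|x)$. The terms $H(V|P)$ and $h(P,V)$ change by $o(1)$, uniformly. ∎

### B. Proof of (5)

Split $\psi_i=\sum_V\psi_{i,V}$ according to the plausible conditional types. Write $D=D(V\|Q_i|P_i)$ and $H=H(V|P_i)$. By symmetry under permutations of coordinates, $\psi_{i,V}$ is constant on $T([P_iV])$ and zero elsewhere. Its entries sum to $|T_V(x)|e^{-n(D+H)/2}\le e^{n(H-D)/2}$. Therefore

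$$\|\psi_{i,V}\|^2\le\frac{e^{n(H-D)}}{|T([P_iV])|}\le\mathrm{poly}(n)\,e^{-n[D+I(P_i,V)]},$$

$$\langle\psi_{i,V},\phi_\star\rangle^2\le e^{-n[D+D(V\|Q_\star|P_i)]}.$$

Apply (4) and the triangle inequality over the polynomially many $V$. ∎

### C. Proof of Theorem 2

*(a) Achievability.* In the definition of feasibility, require start times to be at least $2n$ apart. The true configuration violates this with probability at most $2nK^2/A$.

For two feasible configurations, each transmission window of one meets at most one window of the other. Draw $i\to j$ when the new window of $i$ meets the old window of $j$. The users that change again form cycles and paths. Distinct arrows and path ends involve disjoint sets of channel uses.

The factor of an arrow is now the inner product of $\psi_i$ and $\psi_j$ after both are extended to the union of the two windows by tensor factors $\sqrt{Q_\star}$. These factors have norm one, so the inner product is still at most $\|\psi_i\|\|\psi_j\|$. Each arrow has fewer than $2n$ possible offsets. Thus (6) holds with $K^2/A$ and $\beta$ multiplied by $2n$.

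*Converse.* In Step 1, choose for each user a most frequent pair (codeword type, start time modulo $n$), and include this residue in the grouping. Use as blocks the disjoint windows whose start times have the residue of $\mathcal K$. A candidate must occupy one of these blocks, and it is marked if no other transmission meets that block. A block is idle if no transmission meets it.

There are at most $A$ blocks, and at most $2K$ of them are not idle. A given user is overlapped with probability at most $2nK/A$. With these bounds, Steps 2–4 apply as written.

*(b)* Draw fixed codebooks with independent codewords uniform on $T(P_n)$, where the $n$-types $P_n$ tend to $P$. Use the decoder of Theorem 1 and drop the user index from $\phi$ and $\psi$. Then (5) holds with a common value $\beta_1$, and $K\beta_1\to0$.

The only new dependence arises when a user changes its block but keeps its message. Let $X$ and $X'$ be a user's old and new codewords. The sum of $\mathbb E[\phi_X\phi_{X'}^{\mathsf T}]$ over the new message is

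$$B=\Theta+(M-1)\psi\psi^{\mathsf T},\qquad \Theta=\mathbb E[\phi_X\phi_X^{\mathsf T}].$$

Its Frobenius norm satisfies $\|B\|_F\le\|\Theta\|_F+\beta_1$.

A cycle of length one must change the message, so it still contributes at most $\beta_1$. Different users have independent codebooks. Hence a cycle of length $k\ge2$ contributes at most $\operatorname{tr}B^k\le\|B\|_F^k$, and a path of length $k$ at most $A\phi_\star^{\mathsf T}B^k\phi_\star$.

The number $\langle\phi_x,\phi_\star\rangle$ is the same for all $x\in T(P_n)$, so $B\phi_\star=M\langle\psi,\phi_\star\rangle\psi$. By (5), a path contributes at most $\beta_1$ if $k=1$, and at most $\beta_1^2\|B\|_F^{k-2}$ if $k\ge2$. Thus (6) holds with $\beta=K(\beta_1+\|\Theta\|_F)$, and it suffices to show that $K\|\Theta\|_F\to0$.

For independent $X$ and $X'$, we have $\|\Theta\|_F^2=\mathbb E\langle\phi_X,\phi_{X'}\rangle^2$. The inner product lies in $[0,1]$, so this is at most $\|\psi\|^2\le\beta_1/M$. If $\nu\le R$, then $K^2\|\Theta\|_F^2\le K\beta_1\to0$.

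Alternatively, drop the plausibility indicators and sum over the joint types of $(X,X')$. This gives $\|\Theta\|_F^2\le\mathrm{poly}(n)e^{-2nF(P_n)}$. Since $F$ is lower semicontinuous, $\nu<F(P)$ also suffices. The final assertion follows from Theorem 1(b). ∎

### D. Proof of (12)

List the $L$ touched blocks in each of their $L!$ orders, and divide by $L!$. Fix the numbers $(j_l,a_l,b_l)$. Put $u=\sum_la_l=\sum_lb_l\le\kappa L$ and $v=\sum_l(j_l+a_l)$. A pair $(c,c')$ with such a listing is specified by:

- the touched blocks, in at most $A^L$ ways;
- the staying and leaving users of each, in at most $K^v$ ways;
- the destinations of the leaving users, in at most $u!$ ways;
- the old and new messages of these users, in at most $M^{v+u}$ ways;
- the choices of all other users, in at most $(AM)^{K-v}$ ways.

After multiplication by $(AM)^{-K}/L!$, and using $\sum_la_l=\sum_lb_l$, the count is at most

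$$\frac{u!}{L!}\prod_{l=1}^LA\,(K/A)^{j_l+(a_l+b_l)/2}M^{(a_l+b_l)/2}. \tag{16}$$

Moreover,

$$\frac{u!}{L!}\le(\kappa L)^u(e/L)^L\le\prod_{l=1}^Le\,\kappa^\kappa\,e^{n\mu(a_l+b_l-2)/2}. \tag{17}$$

Now fix $(c,c')$ and the types $(V_l,V_l')$, and drop the feasibility indicator. The untouched blocks sum to one. The codewords in the touched blocks have distinct indices $(i,t,m)$, so they are independent and the expectation factors over blocks.

Consider one block, and write $D=D(V\|P^{j+a}\times W_{j+a})$ and $D'=D(V'\|P^{j+b}\times W_{j+b})$. Since $V^{(j)}=V'^{(j)}$, at most $e^{n[H(V)+H(V')-H(V^{(j)})]}$ tuples of codewords and output have the types $V$ and $V'$. Each tuple of codewords has probability at most $\mathrm{poly}(n)e^{-n(j+a+b)H(P)}$. The two likelihoods are

$$e^{n[(j+a)H(P)-H(V)-D]}\qquad\text{and}\qquad e^{n[(j+b)H(P)-H(V')-D']}.$$

The block therefore contributes at most

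$$\mathrm{poly}(n)\exp\Big\{-\frac n2\big[D+J_j(V)+D'+J_j(V')\big]\Big\}. \tag{18}$$

Combine (16), (17) and (18), and note that $A(K/A)^k$ is within a constant factor of $e^{n\gamma_k}$ for $k\le\kappa$. This gives (12). ∎
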